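# Each Player Through the Other's Eyes: or A Short Proof of Nyarko's Countability Theorem for True Play

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a repeated game with finitely many actions and at least two players, in which types and strategies are believed to be independent across players. Nyarko (1998a) showed that if types use pure strategies and the Kalai–Lehrer absolute continuity assumption holds, then true play is concentrated on a countable set. We derive this from one inequality. Let player 1 behave as player 2 expects, and let everyone else behave as player 1 expects. The atoms of the resulting distribution of play form the countable set. The product formula behind the inequality also gives short proofs of Nyarko's results on which assumptions and conclusions of rational learning survive a reformulation of the type space. Examples show that three clauses of the original statements need qualification. In particular, the countable set need not have probability one under the players' own beliefs.

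JEL Classification Numbers: C72, C73, D83.

Keywords: rational learning, absolute continuity, types, repeated games.

## 1. Introduction

Suppose that you and an opponent play a repeated game, each using a pure strategy selected by a private type. A single path of play results. The assumption of Kalai and Lehrer (1993) then says that both of you gave this very path positive probability before the game began. Any one of your types can do so for only countably many paths. But you may have a continuum of types, each with its own list. Could the lists together accommodate a continuum of plays?

Nyarko (1998a), henceforth N98, answers no, under independence assumptions that he maintains throughout. This is his Proposition 6.4, and we treat it as the main theorem. His proof enumerates each type's list by measurable functions of the type. It shows that two independent random paths almost surely do not coincide outside a fixed countable set, and applies this to every pair of enumerating functions.

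We simply write the countable set down. Let $Q$ be the distribution of play when player 1 follows player 2's belief about her, and the others follow player 1's beliefs about them. For any types and any path $z$,

$$\text{(1's probability of } z)\times\text{(2's probability of } z)\ \le\ Q(\{z\}).$$

So a path on both lists is an atom of $Q$, and $Q$ does not depend on the types. Neither the measurable enumeration nor the coincidence lemma is needed. The conclusion is also sharper, since it applies to each individual vector of types satisfying the hypotheses.

The other theme of N98 is the axiom TIGER, which asks that a property be unaffected when outcomes of randomizations are moved into or out of the types. He finds that certain statements about beliefs obey the axiom, while their counterparts about true strategies do not (his Propositions 6.2, 6.6, 6.8 and 6.10). We prove these results too, and so cover the results announced in his abstract. The substantial step concerns ex ante absolute continuity. N98 applies a likelihood-ratio criterion for absolute continuity twice, the second time type by type. We exhibit the density instead.

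Three clauses of N98 are false if read literally, so we prove them in corrected form.

- His Proposition 6.4 says that the countable set also has probability one under each player's belief. His proof treats only the true distribution, and Example 8.1 refutes the additional clause. We prove it under either of two further hypotheses.
- When distinct type vectors give distinct plays, the type space is countable only up to a null set (Example 8.1 again). It is literally countable if the hypotheses hold at every type vector.
- His condition (CPA\*) obeys TIGER when realization equivalent beliefs are identified. Without that identification it does not (Example 8.2).

Section 2 gives the idea in an example, and Section 3 discusses earlier work. Sections 4 and 5 set up the model, Section 6 states the results, and Section 7 concludes. The counterexamples are in Appendix A and the proofs in Appendix B.

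## 2. An Example to Illustrate the Argument

**Example 2.1** (from N98). Players A and B repeat matching pennies, with discount factor zero.

| | LEFT | RIGHT |
|---|---|---|
| **TOP** | 1, −1 | −1, 1 |
| **BOTTOM** | −1, 1 | 1, −1 |

Two formulations will be used. In each, both players know the description given.

**F1:** Each player has one type, who tosses a fair coin at every date.

**F2:** Each player's type is a private infinite sequence of fair coin tosses, independent of the opponent's. At date $n$ she takes the action dictated by toss $n$.

In F1 beliefs coincide with the truth. In F2 the true path is determined by the types, yet every type gives every path probability zero.

Could other beliefs do better in F2? Give each player an arbitrary belief about the other, common to all her types. Let $a(z)$ be the probability, according to B, that A keeps to the path $z$ as long as B does. Let $b(z)$ be the corresponding probability for B, according to A. The Kalai–Lehrer assumption requires $a(z)>0$ and $b(z)>0$ on the true path.

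One of these inequalities alone allows a continuum of paths. If A is sure that B always plays LEFT, then $b(z)=1$ on every path where he does so, whatever A plays. But $a(z)b(z)$ is the probability of $z$ when B's picture of A plays against A's picture of B. These products sum to at most one, so only countably many are positive.

## 3. Comments and Related Literature

The model, the axiom TIGER, Example 2.1 and the results being reproved are due to N98. The learning results that he classifies are those of Jordan (1995), Kalai and Lehrer (1993), Nyarko (1998b) and Nachbar (1997). We use none of these as a premise.

The product formula (3) below is standard. It underlies Kuhn's (1953) theorem and the sequence form of von Stengel (1996). In communication complexity it yields the cut-and-paste lemma of Bar-Yossef, Jayram, Kumar and Sivakumar (2004), which, like our inequality, recombines factors taken from two different profiles. The profile made up of two players' conjectures about each other is also familiar: it is the one that Aumann and Brandenburger (1995) show to be a Nash equilibrium under their epistemic conditions. Our contribution is to use the atoms of its play as the countable set. We know of no earlier proof of the countability theorem other than that of N98. In the proof of Proposition 6.2, the cancellation of a player's own factor from a likelihood ratio is his observation (his equation (32)).

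Several papers treat neighboring questions. Miller and Sanchirico (1999) examine how demanding absolute continuity is. Jackson, Kalai and Smorodinsky (1999) study which representations of a process are learnable. Noguchi (2015) characterizes the sets of measures with which one prior can weakly merge, in terms of countable families of conditioning rules.

## 4. The Repeated Game

The set of players $I$ and the action sets $A_i$ are finite. Let $A=\prod_i A_i$, and let $Z=A^\infty$ be the set of play paths. For a finite or infinite history $x$, write $x(n)$ for its first $n$ entries, $x_{j,n}$ for $j$'s action at date $n$, and $C(x)$ for the set of paths beginning with $x$. Thus $C(z)=\{z\}$ for $z\in Z$. The letter $h$ always denotes a finite history.

A behavior strategy $f_i\in F_i$ assigns a distribution on $A_i$ to each $h$. It is *pure* if all these distributions are point masses. A profile $f\in F=\prod_iF_i$ induces a distribution $\nu(f)$ on $Z$. If each $\varphi_j$ is a probability on $F_j$, then $\nu(\varphi)$ is the distribution of play when strategies are drawn independently from the $\varphi_j$. A strategy is identified with the point mass on it.

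Player $i$'s type $\tau_i$ lies in a complete separable metric space $T_i$. One coordinate of the type is her attribute $\theta_i\in\Theta_i$, which specifies her stage payoffs and her discount factor in $[0,1)$. Her type has distribution $\pi_i$, and type $\tau_i$ uses the strategy $f_i(\tau_i)$, a measurable function of $\tau_i$. Put $T=\prod_iT_i$ and $\pi=\bigotimes_i\pi_i$.

The *true distribution* $\mu^*$ on $T\times F\times Z$ draws $\tau$ from $\pi$, sets $f=f(\tau)$, and draws $z$ from $\nu(f)$. Player $i$'s *belief* $\mu_i$ is a probability on the same space. It agrees with $\mu^*$ on the distribution of $(\tau_i,f_i)$, and it too draws $z$ from $\nu(f)$ given $(\tau,f)$. It may be wrong about the other players. As in N98, the following is assumed throughout.

**Assumption 4.1** (*independence*). Under each $\mu_i$ the types are independent. Given the types, the strategies are independent, and the distribution of $f_j$ depends only on $\tau_j$.

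In other words, the pairs $(\tau_j,f_j)$ are independent under $\mu_i$. A *game* is a tuple $g=\langle T,\{\mu_i\}_{i\in I},\mu^*\rangle$ of this kind.

Let $\beta^i_j$ be the marginal of $\mu_i$ on $F_j$. For $j\ne i$, Assumption 4.1 makes this player $i$'s belief about $j$ whatever her own type. True play given $\tau$, and play as expected by type $\tau_i$, therefore have the distributions

$$P_\tau=\nu(f(\tau)),\qquad P^i_{\tau_i}=\nu\big(f_i(\tau_i),\beta^i_{-i}\big). \tag{1}$$

We always use these versions of the conditional distributions. Their averages over types, $P^*$ and $P^i$, are the marginals of $\mu^*$ and $\mu_i$ on $Z$.

For a history $x$ of length $\ell\le\infty$, define player $j$'s *weight* by

$$w_j(f_j,x)=\prod_{0\le n<\ell}f_j(x(n))(x_{j,n+1}),\qquad w_j(\varphi_j,x)=\int w_j(f_j,x)\,d\varphi_j. \tag{2}$$

Weights lie in $[0,1]$, and

$$\nu(\varphi)(C(x))=\prod_{j\in I}w_j(\varphi_j,x). \tag{3}$$

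For behavior strategies and finite $x$, this is the definition of $\nu$. A decreasing limit extends it to infinite $x$, and integration over the independent draws extends it to mixtures.

## 5. Equivalent Formulations of the Type Space

This section is not needed for the countability theorem.

Two probabilities on $F_j$ are *realization equivalent* if they induce the same play against all strategies of the others. By (3), applied with opponents who mix uniformly, this holds exactly when their weights agree at all finite histories. The *Kuhn representative* of $\varphi_j$ is the behavior strategy that chooses $a_j$ at $h$ with probability $w_j(\varphi_j,ha)/w_j(\varphi_j,h)$. The numerator does not depend on $a_{-j}$. Where the denominator vanishes we use a fixed convention, say uniform mixing. Write $f^i_j$ for the representative of $\beta^i_j$, and put $f^i=(f^i_j)_{j\in I}$ and $f^*=(f^j_j)_{j\in I}$.

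**Definition 5.1.** Fix the players, actions and attribute spaces. A game $g'$ *refines* $g$ if, for each $i$:

1. $T_i'=T_i\times\Gamma_i$, with $\Gamma_i$ a complete separable metric space;
2. the types $(\tau_i,\gamma_i)$ and $\tau_i$ have the same attribute;
3. player $i$'s beliefs about each $j\ne i$ in the two games are realization equivalent;
4. the distribution of $f_i'(\tau_i,\gamma_i)$ given $\tau_i$ is realization equivalent to $f_i(\tau_i)$;
5. $\pi_i'$ has marginal $\pi_i$ on $T_i$.

Two games are *equivalent* if they have a common refinement or both refine a common game. (A one-point factor $\Gamma_i$ is ignored.) A property *obeys TIGER* if it has the same truth value in any two equivalent games. Otherwise it *violates TIGER*.

For instance, F2 refines F1: averaging over a player's tosses gives weight $2^{-n}$ to every history of length $n$.

**Lemma 5.1.** *Equivalent games have the same weights $w_j(\beta^i_j,h)$, and hence the same $f^i$, $f^*$, $P^i$ and $P^*$. They also have the same true distribution of $(\theta,z)$.*

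All proofs are in Appendix B.

## 6. Rational Learning

### 6.1. Absolute Continuity and Countability

Call $\tau$ *pure* if every $f_i(\tau_i)$ is pure, and in that case write $z(\tau)$ for the resulting path. A game is *comprehensive* if $\pi$-almost every $\tau$ is pure. The symbol $\ll$ denotes absolute continuity.

**Definition 6.1.** Let $T_{KL}=\{\tau: P_\tau\ll P^i_{\tau_i}\text{ for all }i\}$. A game obeys **(KL-T)** if $\pi$-almost every $\tau$ lies in $T_{KL}$.

**Proposition 6.1** (*Countability; N98, Proposition 6.4*). *Take a game satisfying Assumption 4.1 with at least two players, and define*

$$Q=\nu\big(\beta^2_1,\beta^1_{-1}\big),\qquad \Phi=\{z\in Z: Q(\{z\})>0\}. \tag{4}$$

**(a)** *The set $\Phi$ is countable, and it contains $z(\tau)$ for every pure $\tau\in T_{KL}$.*

**(b)** *Suppose the game is comprehensive and obeys (KL-T). Then $P^*(\Phi)=1$. Hence $P^i(\Phi)=1$ whenever $P^i\ll P^*$, as under a common prior. If distinct type vectors give distinct paths, then $\pi$ is concentrated on a countable set.*

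**(c)** *Suppose every $\tau\in T$ is pure and lies in $T_{KL}$. If distinct type vectors give distinct paths, then $T$ is countable. Also, $P^i(\Phi)=1$ for any player who knows the strategy of each type, in the sense that $\mu_i(f=f(\tau))=1$.*

We next compare (KL-T) with three ex ante assumptions.

**Definition 6.2.** A game obeys

- **(CPA)** if $\mu_i=\mu^*$ for all $i$;
- **(CPA\*)** if $\beta^i_j$ is realization equivalent to $\beta^j_j$ for all $i$ and $j$;
- **(GGH)** if, for all $i$, the marginal of $\mu^*$ on $T_i\times Z$ is absolutely continuous with respect to that of $\mu_i$.

**Proposition 6.2** (*N98, Proposition 6.2*). **(a)** *(GGH) holds if and only if $P^*\ll P^i$ for all $i$.* **(b)** *(GGH) and (CPA\*) obey TIGER.* **(c)** *(KL-T) and (CPA) violate TIGER.*

### 6.2. The Convergence Statements

The continuation of a profile $f$ after $h$ is $f_h(h')=f(hh')$. Profiles carry the topology of pointwise convergence, and distributions on $Z$ the weak topology. Write $\|p-q\|=\sup_E|p(E)-q(E)|$. A profile $f$ is a *subjective $\varepsilon$-equilibrium* for $\theta$ if each $f_i$ is a best response, given $\theta_i$, to some $e^i_{-i}\in F_{-i}$ with $\|\nu(f)-\nu(f_i,e^i_{-i})\|\le\varepsilon$.

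The conclusions of Jordan, of Nyarko, and of Kalai and Lehrer are the following properties of a game. They are equations (16)–(18) of N98.

**(J)** For $\mu^*$-almost every $(\theta,z)$: $f^i=f^*$ for all $i$, and every cluster point of $f^*_{z(n)}$ is a Nash equilibrium of the repeated game with attributes $\theta$.

**(N)** For $\mu^*$-almost every $(\theta,z)$ and every $i$:

- $\|\nu(f^i_{z(n)})-\nu(f^*_{z(n)})\|\to0$;
- every cluster point of $\nu(f^i_{z(n)})$ is the play of a Nash equilibrium for $\theta$;
- in every cluster point of $f^i_{z(n)}$, player $i$'s strategy is a best response given $\theta_i$.

**(KL)** For $\mu^*$-almost every $(\tau,z)$ and every $\varepsilon>0$, the profile $f(\tau)_{z(n)}$ is a subjective $\varepsilon$-equilibrium for $\theta$ for all large $n$.

**Proposition 6.3** (*N98, Proposition 6.6*). *(J) and (N) obey TIGER, and (KL) violates it.*

### 6.3. On Nachbar's Paradox

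A game obeys **(EPLAC)**, ex post local absolute continuity, if for all $i$, all $h$ and almost all $\tau$, $P_\tau(C(h))>0$ implies $P^i_{\tau_i}(C(h))>0$. Say that profiles $f$ and $e$ *merge along $z$* if $\nu(f_{z(n)})(C(h))-\nu(e_{z(n)})(C(h))\to0$ for every $h$.

**Definition 6.3.** *Prediction of the truth* means that (EPLAC) holds and that, $\mu^*$-almost surely, $f(\tau)$ and $(f_i(\tau_i),f^i_{-i})$ merge along $z$ for every $i$. *Prediction of beliefs* is the same requirement with $f^*$ and $f^i$ as the two profiles.

*Optimization* means that almost every type maximizes expected discounted payoff given her beliefs, and does so date by date if her discount factor is zero. The *Nachbar paradox* holds if optimization and prediction of the truth do not both hold.

**Proposition 6.4** (*N98, Propositions 6.8 and 6.10*). *Prediction of beliefs obeys TIGER, and the Nachbar paradox violates it.*

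## 7. Conclusion

Under independence, a player's type enters her probability for a history through her own weight alone. Discarding that weight, for two different players, gives the countability theorem. Cancelling it from a likelihood ratio shows that (GGH) does not depend on the formulation of types.

## 8. Appendix A: Examples

**Example 8.1** (*The qualifications in Proposition 6.1 are needed*). Use the actions of Example 2.1 with constant payoffs, so that optimization also holds. Player A has one type and always plays TOP, and B knows this. Let $T_B=\{\text{LEFT},\text{RIGHT}\}^\infty$, and let each type of B play its own sequence of actions. Let $\pi_B$ be the point mass $\delta_L$ at $L=(\text{LEFT},\text{LEFT},\dots)$. Player A knows what each type plays, but her prior on $T_B$ is $\frac12\delta_L+\frac12\lambda$, where $\lambda$ is the fair coin measure.

All types are pure, and distinct type vectors give distinct paths. The true path has probability $1/2$ for A and $1$ for type $L$ of B, so (KL-T) holds. Yet $T$ is uncountable. Moreover, since $\lambda$ has no atoms, $P^A$ gives every countable set probability at most $1/2$.

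Now delete all of B's types except $L$, keeping A's belief over $F_B$. Then every type vector lies in $T_{KL}$, and $P^A$ is unchanged. So the last hypothesis in part (c) cannot be dropped. ■

**Example 8.2** (*Common priors*). Formulation F1 obeys (CPA). Change only A's belief: she now thinks that B draws a sequence from $\lambda$ and uses the pure strategy of playing that sequence. The weights are unchanged, so the new game is equivalent to F1. But $\mu_A$ and $\mu^*$ now have different marginals on $F$. Hence (CPA) violates TIGER. So does literal equality of the marginals on $F$, which is how (CPA\*) is printed in N98. ■

## 9. Appendix B: Proofs

**Proof of Proposition 6.1.** (a) Fix $\tau$ and $z$. Since weights lie in $[0,1]$, equations (1) and (3) give

$$P^1_{\tau_1}(\{z\})\le\prod_{j\ne1}w_j(\beta^1_j,z),\qquad P^2_{\tau_2}(\{z\})\le w_1(\beta^2_1,z).$$

By (3), the product of the right-hand sides is $Q(\{z\})$. Thus

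$$P^1_{\tau_1}(\{z\})\,P^2_{\tau_2}(\{z\})\le Q(\{z\}). \tag{5}$$

If $\tau$ is pure, then $P_\tau(\{z(\tau)\})=1$. If also $\tau\in T_{KL}$, both factors on the left of (5) are therefore positive at $z=z(\tau)$, so $z(\tau)\in\Phi$. The set $\Phi$ is countable because at most $k$ points have $Q$-mass $1/k$ or more.

(b) Let $T_0$ be a set of $\pi$-probability one consisting of pure vectors in $T_{KL}$. By (a), $\tau\mapsto z(\tau)$ maps $T_0$ into $\Phi$. So $P^*(\Phi)=1$, and $P^i(\Phi)=1$ if $P^i\ll P^*$. If the map is injective, $T_0$ is countable.

(c) Take $T_0=T$. If $\mu_i(f=f(\tau))=1$, then $z=z(\tau)\in\Phi$ with $\mu_i$-probability one. ■

**Proof of Lemma 5.1.** It suffices to treat the case where $g'$ refines $g$. For $j\ne i$, the weights of $\beta^i_j$ agree by condition 3 of Definition 5.1. By conditions 2, 4 and 5, integrating out $\gamma_j$ shows that

$$m_j(B,h)=\int_{\{\theta_j\in B\}}w_j(f_j(\tau_j),h)\,d\pi_j$$

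is the same in both games for every Borel $B\subseteq\Theta_j$. Taking $B=\Theta_j$ gives the weights of $\beta^j_j$. These weights determine $f^i$ and $f^*$, and by (3) also $P^i$ and $P^*$. Finally, (3) gives

$$\mu^*\Big(\theta\in\prod_jB_j,\ z\in C(h)\Big)=\prod_jm_j(B_j,h),$$

and these numbers determine the distribution of $(\theta,z)$. ■

**Proof of Proposition 6.2.** (a) Necessity follows by taking marginals. For sufficiency we use Lévy's upward theorem (Williams (1991), Theorem 14.2): if $r$ is integrable and measurable with respect to the $\sigma$-field generated by an increasing sequence of $\sigma$-fields $\mathcal F_n$, then $E[r\mid\mathcal F_n]\to r$ in $L^1$.

Fix $i$, and let $M$ and $N$ be the marginals of $\mu^*$ and $\mu_i$ on $T_i\times Z$. Let $r=dP^*/dP^i$, and let $r_n$ be its conditional expectation under $P^i$ given $z(n)$. We show that $r(z)$ is a density for $M$ with respect to $N$.

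Let $D=B\times C(h)$, with $B\subseteq T_i$ Borel and $h$ of length $n$. By (3),

$$M(D)=s\,a(h),\qquad N(D)=s\,b(h),$$

where

$$s=\int_Bw_i(f_i(\tau_i),h)\,d\pi_i,\qquad a(h)=\prod_{j\ne i}w_j(\beta^j_j,h),\qquad b(h)=\prod_{j\ne i}w_j(\beta^i_j,h).$$

If $P^i(C(h))>0$, the case $B=T_i$ shows that $r_n=a(h)/b(h)$ on $C(h)$. Therefore

$$M(D)=\int_Dr_n(z)\,dN. \tag{6}$$

If $P^i(C(h))=0$, then $P^*(C(h))=0$ too, and both sides of (6) vanish. Summing over the extensions of $h$ shows that (6) holds for every $n$ at least the length of $h$. Since $N$ has marginal $P^i$ on $Z$, Lévy's theorem gives $M(D)=\int_Dr(z)\,dN$. The sets $D$ are closed under intersection and generate the Borel sets. So the identity holds for all Borel sets, and $M\ll N$.

(b) This follows from (a) and Lemma 5.1.

(c) In F1, $P_\tau=P^i_{\tau_i}$, so (KL-T) holds. In F2, $P_\tau$ is a point mass and $P^i_{\tau_i}$ has no atoms, so it fails. For (CPA), see Example 8.2. ■

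**Proof of Proposition 6.3.** Each of (J) and (N) asserts that $(\theta,z)$ almost surely lies in a set determined by $f^*$ and the $f^i$. By Lemma 5.1, equivalent games share both that set and the distribution of $(\theta,z)$.

In F1 every continuation profile is a Nash equilibrium, so (KL) holds. In F2 every continuation profile is pure, so one player loses in its first period. In a subjective $\varepsilon$-equilibrium with $\varepsilon<1/2$, she would give her opponent's actual first action probability above $1/2$. Her discount factor is zero, so she would strictly prefer her other action. Hence (KL) fails in F2. ■

**Proof of Proposition 6.4.** Fix $i$ and $h$, and let $b(h)$ be as in the proof of Proposition 6.2. If $P_\tau(C(h))>0$, then $w_i(f_i(\tau_i),h)>0$, so $P^i_{\tau_i}(C(h))>0$ exactly when $b(h)>0$. Such $\tau$ have positive probability exactly when $P^*(C(h))>0$. So (EPLAC) says that $P^*(C(h))>0$ implies $b(h)>0$, for all $i$ and $h$. By Lemma 5.1 it obeys TIGER. Almost sure merging of $f^*$ and $f^i$ obeys TIGER by the same lemma. Hence so does prediction of beliefs.

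In F1 beliefs are correct and every action has expected payoff zero, so optimization and prediction of the truth both hold. In F2, at every date, the truth gives probability one to an action pair to which each player gives probability $1/2$. Prediction of the truth fails, so the paradox holds in F2 but not in F1. ■
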